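# A Nearly Tight Horizon Lower Bound for Deterministic ε-Optimal Solvers of zs-POSGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Known solvers for finite-horizon two-player zero-sum partially observable stochastic games (zs-POSGs) take at least exponential time in the horizon ℓ in the worst case. We prove, without any complexity assumption, that no deterministic solver does substantially better. Consider games with returns in [−1, 1], polynomially many states, two actions and two observations per player, and a discount factor that may approach one. For every fixed ε < 1, approximating the value within ε requires worst-case time $2^{\Omega(\ell/\log\ell)}$, whereas time $2^{O(\ell)}$ suffices. The same holds for finding just the first decision rule of an ε-optimal policy. With polynomially many actions and observations, the lower bound is $2^{\Omega(\ell)}$. These bounds follow from a refereed game that decides the value of any circuit with $T$ gates, with vanishing error and $O(\log T\log\log T)$ bits of total communication. Its main ingredient is an encoding of computations by minors of a Hankel matrix. If some problem solvable in time $2^{O(k)}$ requires space $2^{\Omega(k)}$, bounds of the same form hold for the memory needed to approximate the value and for the circuit size of ε-optimal policies.

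## 1 Introduction

In a fully observable stochastic game, dynamic programming performs one backup per state and stage. In a zs-POSG, each player conditions on a private history, and there are exponentially many such histories. Occupancy-based methods recover a value recursion in this setting (Wiggers et al., 2016; Delage et al., 2023; Escudie et al., 2025). Most recently, Escudie et al. (2026) reduce the cost of a backup by splitting each stage into two sub-stages. They identify the growth of the histories and of the value representation as the remaining obstacle, and propose compact representations and guarantees under pruning as next steps. We ask how much any such improvement can achieve.

Lower bounds in adjacent models do not settle this question. Finite-horizon POMDPs are PSPACE-complete (Papadimitriou & Tsitsiklis, 1987), so they need only polynomial memory, and no unconditional superpolynomial time bound is known for them. The NEXP-hardness of Dec-POMDPs (Bernstein et al., 2002) comes from coordination between teammates, which is absent here. For zs-POSGs, Zhang & Sandholm (2024) prove exponential lower bounds for one particular method, the double oracle algorithm.

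The closest general results concern *refereed games*, in which two competing players argue before a randomised referee. Feige & Kilian (1997) show that such games capture exponential time. For a computation of size $T$, their protocol exchanges $\mathrm{polylog}\,T$ bits. Canetti et al. (2013) and Kol & Raz (2014) develop related protocols for circuits. In this approach, the referee searches the computation for a disagreement. At each probed position, a player sends the restriction of a low-degree extension to a curve. A general computation calls for $\Omega(\log T)$ probes, and the usual extension has degree $\Omega(\log T)$. The total is therefore at least quadratic in $\log T$. For games with binary actions and observations, this route stops at an exponent of order $\sqrt{\ell}$. The logarithmic bounds of Brown-Cohen et al. (2026) count the bits that a judge reads, and so do not bound the length of the game.

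To obtain a nearly linear exponent, we replace the low-degree extension. Our polynomials are affine along every direction $(1,\alpha,\alpha^2,\dots)$, so a restriction to such a line consists of two field elements. These directions also form a Reed–Solomon code, so one secret directional derivative exposes almost any lie about a gradient. We show that an arbitrary circuit can be evaluated within this class of polynomials, by steps that use only values and gradients.

The paper establishes three results.

1. We give a refereed game for circuits with $T$ gates that has error $O(1/\log T)$ and uses $O(\log T\log\log T)$ bits (Theorem 4.2).
2. We implement its referee as a zs-POSG with polynomially many states and discount factor close to one. For deterministic solvers and any fixed ε < 1, this gives unconditional time bounds of $2^{\Omega(\ell)}$, and of $2^{\Omega(\ell/\log\ell)}$ for binary actions and observations (Theorem 5.2). The latter exponent is optimal up to its logarithmic factor.
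3. Under an exponential time-versus-space assumption, we rule out substantially smaller working memory and compact policies (Corollary 5.3).

## 2 Preliminaries

This section fixes the planning problems and the notation for circuits. Logarithms are to base two.

### 2.1 Simultaneous-Move zs-POSGs

A zs-POSG is a tuple $\mathcal M=(\mathcal S,\mathcal A_1,\mathcal A_2,\mathcal Z_1,\mathcal Z_2,p,r,b,\gamma,\ell)$. The initial state is drawn from $b$. At each of ℓ stages the players act simultaneously, and player 2 pays $r(s,a_1,a_2)$ to player 1. The kernel $p(s',z_1,z_2\mid s,a_1,a_2)$ then draws the next state and the private observations. A policy maps a player's own action–observation histories to action distributions.

Let $v_{\pi_1,\pi_2}$ be the expected γ-discounted return and $v^*=\max_{\pi_1}\min_{\pi_2}v_{\pi_1,\pi_2}$. A policy $\pi_1$ is *ε-optimal* if its exploitability $v^*-\min_{\pi_2}v_{\pi_1,\pi_2}$ is at most ε. By perfect recall, every policy is equivalent to a mixture of deterministic policies (Kuhn, 1953). A guarantee against all deterministic opponents therefore holds against all opponents.

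Games are given by explicit rational tables, of total length $|\mathcal M|$. A game is *binary* if each player has two actions and two observations. We study two problems.

- **ε-VALUE:** output a number within ε of $v^*$.
- **ε-FIRST-RULE:** output the stage-0 action distribution of some ε-optimal policy of player 1.

The sequence-form linear programme solves both exactly in time polynomial in $|\mathcal M|$ and the number of private histories (Koller et al., 1994). For binary games this is $2^{O(\ell)}|\mathcal M|^{O(1)}$.

### 2.2 Circuits

A circuit $C$ has gates $g\in\{0,\dots,T-1\}$, where $T=2^n$ and $n\ge1$. Each gate has two predecessors $g',g''$ and a type: constant 0, constant 1, or NAND. For a NAND gate we require $g',g''<g$. We write $\mathrm{val}(g)$ for the value of a gate and $\mathrm{val}(C)=\mathrm{val}(T-1)$. According to the type of $g$, let $\varphi_g(Q,Q')$ be $0$, $1$, or $1-QQ'$.

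The class $\mathsf E$ consists of the languages decidable in deterministic time $2^{O(k)}$ on inputs of length $k$.

## 3 The Algebraic Reformulation

We rewrite the evaluation of $C$ as a sequence of small operations on three polynomials. Throughout, $m\doteq12n$, $q$ is the least prime with $q\ge m^2$, and $\mathbb F$ is the field with $q$ elements. By Bertrand's postulate, $q\le 2m^2$. Polynomials have variables $x_0,\dots,x_{m-1}$, and $\partial_i$ is the formal derivative with respect to $x_i$. Gradients are row vectors.

### 3.1 Flat Polynomials

**Definition 3.1.** For $\alpha\in\mathbb F$, let $e_\alpha\doteq(1,\alpha,\dots,\alpha^{m-1})^\top$. A polynomial $P$ is *flat* if, for every $\alpha\in\mathbb F$, the polynomial $P(x+\lambda e_\alpha)\in\mathbb F[x,\lambda]$ has degree at most one in λ.

**Lemma 3.2** (Proof in App. A). *The flat polynomials form a vector space that contains the constants and is closed under every $\partial_i$. If $P$ is flat and $x=u+\lambda e_\alpha$, then*

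$$P(x)=P(u)+\lambda\,\nabla P(u)e_\alpha,\qquad \nabla P(x)e_\alpha=\nabla P(u)e_\alpha.\tag{1}$$

To store the gate values, we need exponentially many independent flat polynomials. We obtain them from the Hankel matrix $(x_{i+j})$, which changes by a matrix of rank at most one when $x$ moves along $e_\alpha$.

For a gate $g$, form $\chi(g)\in\{0,1\}^{4n}$ from the $n$ bits of $g$ by replacing each 0 with 0110 and each 1 with 1001. Index its entries from zero, and define

$$B_g\doteq\det\big(x_{\,i+2j+\chi_j(g)}\big)_{0\le i,j<4n},\qquad \iota_j(g)\doteq 3j+\chi_j(g),\qquad D_g\doteq\prod_{j=0}^{4n-1}\partial_{\iota_j(g)}.$$

All variable indices here are at most $12n-2$.

**Lemma 3.3** (Proof in App. A). *Every $B_g$ is flat. Moreover, $D_gB_h=1$ if $g=h$, and $D_gB_h=0$ otherwise.*

The polynomial $\sum_h c_hB_h$ can thus serve as a memory. Adding a multiple of $B_g$ writes to address $g$, and taking $4n$ derivatives reads from it.

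The proof uses the classical fact that the diagonal term of a Hankel minor is its leading term (see Conca, 1998). Related polynomial spaces occur in representation theory (Feigin & Stoyanovsky, 1993).

### 3.2 Sequential Evaluation of a Circuit

Let $K$ be the least power of two with $K\ge4n+2$, and let $d\doteq n+\log K\le 5n$. We spend $K$ steps on each gate, for $2^d$ steps in total.

Start from $R_0\doteq(0,0,0)$. For $t=gK+j$ with $0\le j<K$, and $R_t=(P,Q,Q')$, define

$$R_{t+1}\doteq\begin{cases}(P,\;P,\;P)&j=0,\\ \big(P,\;\partial_{\iota_{j-1}(g')}Q,\;\partial_{\iota_{j-1}(g'')}Q'\big)&1\le j\le4n,\\ (P,\;Q,\;Q')&4n<j<K-1,\\ \big(P+\varphi_g(Q,Q')B_g,\;0,\;0\big)&j=K-1,\ g<T-1,\\ \big(\varphi_g(Q,Q'),\;0,\;0\big)&j=K-1,\ g=T-1.\end{cases}\tag{2}$$

For $x\in\mathbb F^m$, $y\in\mathbb F^3$ and $G\in\mathbb F^{3\times m}$, let $\Phi_t(x,y,G)$ be the pointwise version of (2). That is, replace $(P,Q,Q')$ by $y$, each derivative by the corresponding entry of $G$, and $B_g$ by $B_g(x)$. Computing $\Phi_t$ requires the description of one gate and at most one determinant.

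**Proposition 3.4** (Proof in App. A). *Every component of every $R_t$ is flat, and $R_{2^d}=(\mathrm{val}(C),0,0)$. For all $t<2^d$ and $x\in\mathbb F^m$,*

$$R_{t+1}(x)=\Phi_t\big(x,R_t(x),\nabla R_t(x)\big).\tag{3}$$

No degree reduction is needed, because $Q$ and $Q'$ are multiplied only after they have become constants.

## 4 A Short Refereed Game

The game searches for a step of (2) at which player 1's claims turn from true to false. The bisection and the comparison of two players' answers at a secret position follow Feige & Kilian (1997). The short messages and the final gradient test come from Section 3.

### 4.1 Rules

**Definition 4.1.** For a circuit $C$ and a declaration $\beta\in\{0,1\}$, the game $\Gamma(C,\beta)$ has three phases.

1. **Deal.** The referee draws $u\in\mathbb F^m$ and $\alpha,\lambda\in\mathbb F$ independently and uniformly. Player 1 observes only $x\doteq u+\lambda e_\alpha$. Player 2 observes only $(u,\alpha)$.

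2. **Search.** Initially $t^-=0$, $t^+=2^d$, $y^-=\sigma^-=(0,0,0)$ and $y^+=(\beta,0,0)$. In each of $d$ rounds, let $t=(t^-+t^+)/2$. Player 1 privately sends $y\in\mathbb F^3$, and player 2 privately sends $(\mu,\sigma)\in\mathbb F^3\times\mathbb F^3$.
   - If $y=\mu+\lambda\sigma$, the referee announces *agree* and sets $(t^-,y^-,\sigma^-)\leftarrow(t,y,\sigma)$.
   - Otherwise it announces *disagree* and sets $(t^+,y^+)\leftarrow(t,y)$.

3. **Test.** Now $t^+=t^-+1$. Player 1 sends $G\in\mathbb F^{3\times m}$ and wins if both

$$\text{(T1)}\quad Ge_\alpha=\sigma^-\qquad\text{and}\qquad\text{(T2)}\quad \Phi_{t^-}(x,y^-,G)=y^+.$$

Player 1 receives $+1$ for a win and $-1$ otherwise.

Player 1 is *truthful* if it sends $y=R_t(x)$ and $G=\nabla R_{t^-}(x)$. Player 2 is *truthful* if it sends $(\mu,\sigma)=(R_t(u),\nabla R_t(u)e_\alpha)$.

### 4.2 Value and Size

Player 2 does not know λ, so it can rarely get a false slope accepted. Player 1 does not know α, so it can rarely match the accepted slope with a false gradient. The announcements reveal so little that one deal suffices for all $d$ rounds.

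**Theorem 4.2** (Proof in App. B). *If $\beta=\mathrm{val}(C)$, a truthful player 1 wins $\Gamma(C,\beta)$ with probability at least $1-1/m$ against every opponent. If $\beta\ne\mathrm{val}(C)$, a truthful player 2 wins with probability at least $1-1/m$ against every opponent. All messages and random draws together occupy $O(\log T\log\log T)$ bits.*

The theorem also limits solvers that receive the whole game tree as input.

**Corollary 4.3** (Proof in App. B). *Fix ε < 1. Suppose that the value of every two-player zero-sum perfect-recall game tree with $N$ nodes and payoffs in $[-1,1]$ can be approximated within ε in deterministic space $N^{o(1/\log\log N)}$. Then every language in $\mathsf P$ is decidable in space $k^{o(1)}$ on inputs of length $k$.*

## 5 Lower Bounds for zs-POSGs

### 5.1 A Referee with Few States

The referee of Definition 4.1 remembers $x$ and $t^-$, which would require exponentially many states. We avoid this with two standard devices. The state keeps only a secret polynomial fingerprint of the data (cf. Lipton, 1990), and the players evaluate (T2) by descending a shallow circuit (Chandra et al., 1981). Referees with very little memory were studied earlier by Feige & Shamir (1992).

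**Proposition 5.1** (Proof in App. C). *Let $\Lambda\in\mathsf E$. From a word $w$ of length $k$, one can construct in polynomial time a zs-POSG $\mathcal M_w$ with horizon $\ell=\Theta(k)$ and $\gamma=1-\ell^{-2}$ such that:*

1. *The only nonzero reward is $\pm1$, paid at the last stage.*
2. *Player 1's first action declares whether $w\in\Lambda$.*
3. *By declaring correctly, player 1 can guarantee an expected return of $1-O(1/k)$.*
4. *Player 2 has a policy that holds the expected return after an incorrect declaration to $-1+O(1/k)$.*

*The same holds with a binary game of horizon $\Theta(k\log k)$.*

### 5.2 Time and Memory

Because the horizon is nearly linear in $k$, the time hierarchy theorem transfers to planning with little loss.

**Theorem 5.2** (Proof in App. D). *There are constants $c,\nu>0$ such that, for every $\varepsilon\in(0,1)$, neither ε-VALUE nor ε-FIRST-RULE has a deterministic algorithm that runs*

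1. *in time $O(2^{c\ell})$ on all zs-POSGs with $|\mathcal M|\le\ell^\nu$, or*
2. *in time $O(2^{c\ell/\log\ell})$ on all binary zs-POSGs with $|\mathcal M|\le\ell^\nu$.*

*This holds even when $\gamma=1-\ell^{-2}$ and the only nonzero reward is $\pm1$ at the last stage.*

The range of ε is the largest possible for ε-VALUE, since the output 0 always has error at most 1 on these games. The theorem places no restriction on how a solver stores histories, occupancy states or value functions. It therefore covers every deterministic combination of compression, pruning and factorised backups.

For memory, we need an assumption. We say that a Boolean circuit *computes* a policy if it maps each private history to the binary expansions of the action probabilities.

**Corollary 5.3** (Proof in App. D). *Assume that, for some $\eta>0$, some language in $\mathsf E$ is not decidable in space $O(2^{\eta k})$. Then there are $c,\nu>0$ such that the following hold for every $\varepsilon\in(0,1)$, on games with $|\mathcal M|\le\ell^\nu$ and returns in $[-1,1]$.*

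1. *No deterministic algorithm solves ε-VALUE in space $O(2^{c\ell})$, whatever its running time.*
2. *There are games of arbitrarily large horizon in which no circuit of size at most $2^{c\ell}$ computes an ε-optimal policy.*

*For binary games, both statements hold with $\ell/\log\ell$ in place of ℓ in the exponent.*

## 6 Conclusion

We constructed a refereed game of nearly logarithmic length for arbitrary circuits, by storing gate values as coefficients of Hankel minors. Its referee fits in a zs-POSG with polynomially many states. For binary games of polynomial size, the deterministic worst-case time for any fixed nontrivial accuracy therefore lies between $2^{\Omega(\ell/\log\ell)}$ and $2^{O(\ell)}$. A deterministic solver with a substantially better guarantee must rely on additional structure in the game.

**Limitations.** The factor $\log\ell$ in the exponent remains, and we do not know whether it is necessary at constant accuracy. The unconditional bounds cover deterministic algorithms only, and the memory and policy-size bounds depend on the stated assumption. The hard games have a discount factor tending to one and a number of states that grows with the horizon. All bounds are worst-case and hold for infinitely many horizons. They do not predict performance on standard benchmarks.

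# Appendix — Detailed Proofs

## A Proofs for the Algebraic Reformulation

*Proof of Lemma 3.2.* Constants are flat, and linear combinations preserve the degree bound. The polynomial $(\partial_iP)(x+\lambda e_\alpha)$ is the derivative of $P(x+\lambda e_\alpha)$ with respect to $x_i$. Such a derivative cannot raise the degree in λ, so $\partial_iP$ is flat.

By the chain rule, the derivative of $P(u+\lambda e_\alpha)$ with respect to λ is $\nabla P(u+\lambda e_\alpha)e_\alpha$. Since $P(u+\lambda e_\alpha)$ is affine in λ, this derivative equals its value at $\lambda=0$. Both identities in (1) follow. □

*Proof of Lemma 3.3.* Write $c_j\doteq2j+\chi_j(h)$. This sequence is strictly increasing.

**Step 1 — Flatness.** Replacing $x$ by $x+\lambda e_\alpha$ adds $\lambda\alpha^{c_j}(\alpha^i)_{0\le i<4n}$ to column $j$ of the matrix defining $B_h$. Expand the determinant by multilinearity in the columns. A term that uses two of the added columns vanishes, because both are multiples of the same vector. The remaining terms have degree at most one in λ.

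**Step 2 — The heaviest term.** Give $x_i$ weight $i^2$, and let weights add under multiplication. In the Leibniz expansion of $B_h$, the term of a permutation π has weight

$$\sum_j(\pi(j)+c_j)^2=\sum_j j^2+\sum_jc_j^2+2\sum_j\pi(j)c_j.$$

By the rearrangement inequality, the identity is the unique maximiser. Its term is $X_h\doteq\prod_jx_{\iota_j(h)}$, with sign $+1$.

**Step 3 — Equal weights.** The weight of $X_h$ is $\sum_j9j^2+\sum_j\chi_j(h)(6j+1)$. The block of positions $4i,\dots,4i+3$ contributes $48i+20$ to the second sum, for both patterns 0110 and 1001. All the monomials $X_h$ therefore have the same weight.

They are also distinct, since $X_h$ determines $\chi(h)$. By Step 2, the coefficient of $X_g$ in $B_h$ is thus 1 if $g=h$, and 0 otherwise.

**Step 4 — Reading the coefficient.** The polynomial $B_h$ is homogeneous of degree $4n$, and the $4n$ indices $\iota_j(g)$ are distinct. Hence $D_g$ maps $X_g$ to 1 and annihilates every other monomial of that degree. □

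*Proof of Proposition 3.4.* We show by induction on $g$ that the first component of $R_{gK}$ is

$$P=\sum_{h<g}\mathrm{val}(h)B_h.$$

This holds for $g=0$. Suppose it holds for $g$. After steps $j=0,\dots,4n$, we have $Q=D_{g'}P$ and $Q'=D_{g''}P$. Both are constants by Lemma 3.3. If $g$ is a NAND gate, they equal $\mathrm{val}(g')$ and $\mathrm{val}(g'')$.

For every gate type, $\varphi_g(Q,Q')$ is therefore the constant $\mathrm{val}(g)$. Step $j=K-1$ then establishes the claim for $g+1$, or produces $(\mathrm{val}(C),0,0)$ if $g=T-1$.

Every polynomial encountered is a constant or an iterated derivative, possibly of order zero, of a linear combination of the $B_h$. It is flat by Lemmas 3.2 and 3.3. Evaluating (2) at $x$ gives (3). □

## B Analysis of the Refereed Game

*Proof of Theorem 4.2.*

**Step 1 — A correct declaration.** Let player 1 be truthful. Fix a deterministic policy of player 2 and the pair $(u,\alpha)$. The parameter λ is still uniform.

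Define a *reference play* in which the referee announces *agree* exactly when player 2's message is the truthful one. Player 2's messages are determined by $(u,\alpha)$ and the earlier announcements, so the reference play does not depend on λ.

In the real game, (1) shows that a message $(\mu,\sigma)$ at position $t$ produces *agree* exactly when

$$\big(\mu-R_t(u)\big)+\lambda\big(\sigma-\nabla R_t(u)e_\alpha\big)=0.\tag{4}$$

A truthful message satisfies (4) for every λ. Any other message satisfies it for at most one λ. Call λ *bad* if it solves (4) for some untruthful message of the reference play. There are at most $d$ bad values.

If λ is not bad, induction on the rounds shows that the real play has the same announcements and player-2 messages as the reference play. Every accepted slope is then truthful, and (1) gives

$$\sigma^-=\nabla R_{t^-}(x)e_\alpha.$$

This also holds if no round produced *agree*, since $R_0=0$. Hence (T1) holds.

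Moreover, $y^-=R_{t^-}(x)$ and $y^+=R_{t^+}(x)$. For the initial value of $y^+$, this uses $\beta=\mathrm{val}(C)$. Equation (3) now gives (T2). Player 1 therefore loses with probability at most $d/q\le1/m$.

**Step 2 — An incorrect declaration.** Let player 2 be truthful, and fix a deterministic policy of player 1. By (1), $\mu+\lambda\sigma=R_t(x)$ in every round. The announcement is thus *agree* exactly when $y=R_t(x)$. It follows that $t^\pm$, $y^\pm$ and $G$ are functions of $x$ alone.

The following relations hold initially and are preserved by every round:

$$y^-=R_{t^-}(x),\qquad \sigma^-=\nabla R_{t^-}(x)e_\alpha,\qquad y^+\ne R_{t^+}(x).$$

For each $(\alpha,\lambda)$, the map $u\mapsto x$ is a bijection. Hence α is uniform conditionally on $x$.

Fix $x$. If (T2) fails, player 1 loses. If (T2) holds, then (3) and the relations above imply that $G-\nabla R_{t^-}(x)$ has a nonzero row $(\delta_0,\dots,\delta_{m-1})$. This row depends only on $x$, and (T1) requires $\sum_i\delta_i\alpha^i=0$. At most $m-1$ values of α satisfy this equation. Player 1 therefore wins with probability at most $(m-1)/q\le1/m$.

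**Step 3 — Size.** A play involves $O(m+d)=O(n)$ field elements and $d$ announcements. Each field element has $O(\log n)$ bits, and $n=\log T$. □

*Proof of Corollary 4.3.* Pad a given circuit to $T=2^n$ gates. Write $\Gamma(C,1)$ as a tree in which, in each round, player 2 moves after player 1 without seeing its message. The tree has perfect recall, and its size satisfies $T\le N\le T^{O(\log\log T)}$. Thus $\log N/\log\log N=O(\log T)$.

A node is described by $O(n\log n)$ bits. Its owner, information set, chance probabilities and payoff are computable from this description and $C$ in space polynomial in $n$. We can therefore run the assumed algorithm on the tree, recomputing input bits on demand, in total space $T^{o(1)}$.

By Theorem 4.2, the value is at least $1-2/m$ if $\mathrm{val}(C)=1$, and at most $-1+2/m$ otherwise. For large $T$, the sign of the output gives $\mathrm{val}(C)$. The claim follows because circuit evaluation is $\mathsf P$-complete under logarithmic-space reductions (Ladner, 1975). □

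## C The Small-State Referee — Proof of Proposition 5.1

**Step 1 — The circuit.** Fix a one-tape machine that decides Λ in time $2^{O(k)}$, writes its answer in the first cell and then idles. In its computation table, each cell is a fixed function of three neighbouring cells in the preceding row. Implement this function by a constant-size NAND circuit.

Address each gate by its row, its cell and its position within that small circuit. The first row, the boundary cells and all unused addresses are constant gates. Add one address bit, and use the last two addresses to copy the answer by double negation.

This gives a circuit $C_w$ with $n=\Theta(k)$ whose value is 1 exactly when $w\in\Lambda$. The map from $g$ to its type and predecessors uses only increments, decrements, comparisons, a fixed table and a lookup in $w$. It has a Boolean circuit of polynomial size and depth $O(\log k)$, constructible in polynomial time. We never write out $C_w$ itself.

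**Step 2 — The checking circuit.** The *record* of a play of $\Gamma(C_w,\beta)$ is

$$W\doteq(x,\ \text{the }d\text{ announcements},\ y^-,\ y^+,\ G)\in\mathbb F^J,\qquad J=4m+d+6,$$

where $y^\pm$ take their final values. Encoding *agree* as 1 and *disagree* as 0, the announcements are the binary digits of $t^-$. Condition (T2) is therefore a predicate of $W$.

Determinants of order $4n$ have uniform division-free arithmetic circuits of polynomial size and depth $O(\log^2n)$ (Berkowitz, 1984). Each field operation is a table lookup of polynomial size and depth $O(\log n)$. Together with Step 1, this gives a Boolean circuit for (T2) of polynomial size and depth $\Delta=O(\log^3n)$, constructible in polynomial time.

Push its negations to the inputs. Every internal gate is then an AND or an OR with two children, and every leaf is a condition on one symbol of $W$.

**Step 3 — The zs-POSG.** The game follows the schedule below. Actions not mentioned are ignored, observations not mentioned are constant, and an action of the wrong format is read as a fixed legal one.

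1. *Declaration (one stage).* The first bit of the name of player 1's action is β, where $\beta=1$ asserts $w\in\Lambda$. The kernel draws $\alpha,\lambda,\kappa\in\mathbb F$ independently and uniformly, and shows α to player 2.
2. *Deal ($m$ stages).* For each $i$, the kernel draws $u_i$. It shows $u_i$ to player 2 and $x_i=u_i+\lambda\alpha^i$ to player 1.
3. *Search ($d$ stages).* These follow Definition 4.1. The update of $y^-,y^+,\sigma^-$ does not use $t^\pm$, which the players track from the announcements.
4. *Gradient ($m$ stages).* Player 1 sends the columns of $G$, and the state accumulates $Ge_\alpha$. Player 2 observes these columns, together with $\lambda,y^-,y^+$. Both players now know $W$.
5. *Descent (Δ stages).* A publicly observed pointer starts at the output of the checking circuit. Player 1 selects a child at OR gates, and player 2 selects a child at AND gates. On reaching a leaf, the pointer stays there.
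6. *Replay ($J$ stages).* Player 1 sends a word $W'\in\mathbb F^J$, one symbol per stage. The state records whether $W'$ satisfies the condition at the selected leaf.
7. *Payment (one stage).* Player 1 receives $+1$ if (T1) holds, $W'$ satisfies the leaf condition, and
$$f\doteq\sum_{i=0}^{J-1}(W_i-W'_i)\kappa^i=0.$$
Otherwise it receives $-1$.

The state maintains $f$ as a running sum. Each term is added when its symbol becomes available, and the stage counter determines its index.

A state thus consists of the stage counter, a constant number of field elements and flags, and one gate of the checking circuit. An action or observation consists of a constant number of field elements or a gate. All these sets have polynomial size, and the tables can be written in polynomial time. The horizon is $\ell=2+2m+d+\Delta+J=\Theta(k)$.

**Step 4 — The guarantees.** Until its last search message, player 2 has only the information it has in Γ. Until $G$ is complete, the same is true of player 1. Theorem 4.2 therefore applies to the event that (T1) and (T2) both hold.

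Suppose the declaration is correct. Player 1 plays truthfully, selects a true child at each OR gate, and sends $W'=W$. If (T1) and (T2) hold, the pointer stays on true gates and $f=0$. Player 1 thus wins with probability at least $1-1/m$.

Suppose the declaration is incorrect. Player 2 plays truthfully and selects a false child at each AND gate whenever there is one. If (T2) fails, the pointer ends at a leaf that is false on $W$. Player 1 can therefore win only if (T1) and (T2) both hold, or if $W'\ne W$ and $f=0$.

No observation before the payment depends on κ, so $(W,W')$ is independent of κ. When $W'\ne W$, the sum $f$ is a nonzero polynomial in κ of degree less than $J$. Player 1 therefore wins with probability at most $1/m+J/q=O(1/k)$.

Finally, $\gamma^{\ell-1}\ge1-1/\ell$, so discounting changes the return by $O(1/k)$.

**Step 5 — Binary actions and observations.** Replace each stage by $\Theta(\log k)$ sub-stages. The players first spell out their actions bit by bit, while receiving the constant observation 0. The state buffers these bits, applies the original kernel and buffers the two observations. It then delivers the observations bit by bit, while ignoring the actions. The payment is made at the last sub-stage.

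The buffers multiply the number of states by a polynomial. A player learns nothing while spelling an action, so every deterministic policy of the new game induces a deterministic policy of the original game with the same outcome distribution. Conversely, the policies of Step 4 can be spelled out. Their winning probabilities are therefore preserved. Setting $\gamma=1-\ell^{-2}$ for the new horizon $\ell=\Theta(k\log k)$ completes the proof. □

## D Time and Memory Bounds

Let $\mathcal M_w^+$ be $\mathcal M_w$ with the declaration fixed to $\beta=1$. By Proposition 5.1, there is $\delta_k=O(1/k)$ such that the value of $\mathcal M_w^+$ is at least $1-\delta_k$ if $w\in\Lambda$, and at most $-1+\delta_k$ otherwise. For large $k$, both games have size at most $\ell^\nu$, where ν depends only on Λ.

*Proof of Theorem 5.2.* By the time hierarchy theorem (Hartmanis & Stearns, 1965), there is a language $\Lambda\in\mathsf E$ that is not decidable in deterministic time $O(2^k)$. Fix this language, and let $k$ be large enough that $2\delta_k<1-\varepsilon$.

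**Step 1 — Either problem decides Λ.** The sign of any solution to ε-VALUE on $\mathcal M_w^+$ determines whether $w\in\Lambda$.

In $\mathcal M_w$, the value is at least $1-\delta_k$. A policy that declares correctly with probability at most $1/2$ earns at most

$$\tfrac12+\tfrac12(-1+\delta_k)=\tfrac12\delta_k$$

against the policy of Proposition 5.1(4). Its exploitability is at least $1-\tfrac32\delta_k>\varepsilon$. In any solution to ε-FIRST-RULE, the more likely declaration is therefore the correct one.

**Step 2 — Running time.** There is a constant $a$, depending only on Λ, such that $\ell\le ak$ in the general construction and $\ell/\log\ell\le ak$ in the binary construction. An algorithm as in either part of the theorem would thus run in time $O(2^{cak})$ on these instances.

Constructing the instance, simulating the algorithm on a Turing machine and processing its output have polynomial overhead. We could therefore decide Λ in time $2^{a'cak}k^{O(1)}$ for an absolute constant $a'$. For $c<1/(aa')$, this contradicts the choice of Λ. □

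*Proof of Corollary 5.3.* Take Λ to be the language in the assumption. An algorithm as in part 1, applied to $\mathcal M_w^+$, would decide Λ in space $O(2^{cak})+k^{O(1)}$. This is impossible when $ca<\eta$.

For part 2, suppose that for all sufficiently long $w$, the game $\mathcal M_w^+$ has an ε-optimal policy computed by a circuit of size at most $Z=2^{c\ell}$. Enumerate all circuits of that size, discarding those that fail to output a distribution at some history. For each remaining policy $\pi_1$, compute $\min_{\pi_2}v_{\pi_1,\pi_2}=V(\varnothing)$ by the depth-first recursion

$$V(h_2)=\min_{a_2}\Big[\rho(h_2,a_2)+\sum_{z_2}V(h_2,a_2,z_2)\Big],$$

with $V=0$ on histories of length ℓ. Here $\rho(h_2,a_2)$ is the discounted reward at the current stage, summed over all state sequences and player-1 histories. Each term is weighted by the probabilities that $b$, $p$ and $\pi_1$ assign to it together with the observations in $h_2$.

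These sums can be enumerated term by term. All quantities have a common denominator whose length is polynomial in $Z$, $|\mathcal M|$ and ℓ. The whole procedure therefore uses space $(Zk)^{O(1)}$.

The largest result lies in $[v^*-\varepsilon,v^*]$, so its sign decides Λ for large $k$. For sufficiently small $c$, the space used is $O(2^{\eta k})$, a contradiction. The binary case is identical, with $Z=2^{c\ell/\log\ell}$. □
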